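# Robust Location and Membership Calibration: A Dichotomy for Fuzzy Set-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The Aumann-type mean and the median of fuzzy numbers do not depend on the calibration of the membership scale: if all membership degrees of the data are squared, for instance, so are those of the estimate. The trimmed mean for $p$-dimensional fuzzy data lacks this property. This paper determines when that defect is unavoidable and how large it must be. The levels of the data range over a class of compact convex sets which is closed under the usual arithmetic and contains all points and a full-dimensional set. Estimators are assumed to be equivariant under fuzzy translations and to satisfy a weak continuity condition. If the class consists of Cartesian products of intervals in a fixed basis, a high-breakdown estimator free from calibration exists. For every other class, the least possible worst-case effect of a recalibration on an estimator resisting $k<n/2$ outliers is of exact order $k/n$ times the diameter of the sample, and the trimmed mean attains that order. For these classes, every equivariant estimator computed level by level has breakdown point $1/n$. The continuous equivariant calibration-free estimators which send precise samples to precise values are classified, and a dimension-free stability theorem for the Aumann-type mean is proven.

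**Keywords** Robust location · Finite sample breakdown point · Fuzzy vectors · Linguistic hedges · Aumann-type mean

**Mathematics Subject Classification** 62G35 · 03E72 · 52A20

## 1 Introduction

Two routes lead to robust location estimators for fuzzy data. The first applies a classical estimator to the endpoints of each level, and yields the medians of fuzzy numbers of Grzegorzewski (1998) and Sinova et al. (2012). The second embeds the data in a Hilbert space, and yields trimmed means and M-estimators (see Colubi and González-Rodríguez, 2015, and Sinova et al., 2016). Sinova et al. (2021) followed the second route in dimension $p$ and established translation equivariance and high breakdown points for both kinds of estimator.

The second route has a cost. Distances between fuzzy sets are integrals over the membership scale, so the decision about which observations are outlying depends on the numerical values of the membership degrees. These values are largely conventional. A respondent who uses a fuzzy rating scale supplies a core and a support, and the analyst decides to join them linearly. The Aumann-type mean (Puri and Ralescu, 1986) commutes with every common recalibration of the degrees, and Lubiano et al. (2017) found empirically that the shape of the data matters little for means. The one-dimensional medians above commute with recalibrations too. It is then natural to ask whether a better construction could keep this property in dimension $p$, together with robustness and equivariance.

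The aim of this paper is to answer that question for every class of level shapes which is closed under the fuzzy arithmetic and contains all points and a full-dimensional set. For Cartesian products of fuzzy numbers, such as those in the real-life example of Sinova et al. (2021), the coordinatewise median gives a positive answer. We prove that, under a weak continuity condition, *this is the only case*. In any other class, resistance to $k$ outliers among $n$ observations forces a worst-case calibration effect of order $k/n$. The trimmed mean attains this order, so it is optimal up to a constant among all such estimators.

The closest result in the fuzzy literature is Example 3.3 in González-de la Fuente et al. (2023), which shows that the pointwise median of support functions need not be a support function when $p>1$. It rules out one construction, whereas our lower bounds apply to all of them. Gardner et al. (2013) characterized operations on convex sets by continuity and linear covariance, and Molchanov and Mühlemann (2021) studied monotone set-valued expectations which are subadditive or superadditive. Neither covariance nor additivity properties are assumed here. For vector data, Boudou et al. (2026) proved that only affine aggregation rules preserve the monotonicity of gradients, with coordinatewise exceptions for separable problems. That rigidity is analogous to our Theorem 3(a). The combination of monotonicity and equivariance as the definition of location goes back to Bickel and Lehmann (1975).

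Section 2 fixes the setting. The dichotomy is stated in Section 3. Section 4 deals with estimators that are exactly or nearly free from calibration. An example is given in Section 5 and some concluding remarks in Section 6. All proofs are in the supplementary material at the end of the paper.

## 2 The fuzzy setting

### 2.1 Fuzzy vectors and shape classes

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^p$, with Minkowski addition and the Hausdorff metric $d_H$. The support function of $K\in\mathcal K$ is $h_K(u)=\max_{z\in K}\langle z,u\rangle$, $u\in\mathbb R^p$.

**Definition 1** A **fuzzy vector** is a mapping $U:\mathbb R^p\to[0,1]$ whose levels $[U]_\alpha=\{U\ge\alpha\}$, $\alpha\in(0,1]$, and support $[U]_0=\operatorname{cl}\{U>0\}$ belong to $\mathcal K$. The space of fuzzy vectors is denoted by $\mathcal F$.

The mapping $\alpha\mapsto[U]_\alpha$ is left-continuous on $(0,1]$ and right-continuous at $0$. Sums and products by scalars are taken level by level. Sets and points are identified with their indicator functions. We write $s_U(\alpha,\cdot)=h_{[U]_\alpha}$.

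Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability on the unit sphere. The metrics of Klement et al. (1986) and Trutschnig et al. (2009) are given by
$$\mathbf d_2(U,U')^2=\int_0^1 d_H([U]_\alpha,[U']_\alpha)^2\,d\alpha,\qquad D_\theta(U,U')^2=\int_0^1\big(\|o_\alpha\|_2^2+\theta\|e_\alpha\|_2^2\big)\,d\alpha,$$
where $\theta>0$ and $o_\alpha,e_\alpha$ are the odd and even parts of $s_U(\alpha,\cdot)-s_{U'}(\alpha,\cdot)$. We also use $d_\infty(U,U')=\sup_\alpha d_H([U]_\alpha,[U']_\alpha)$. Thus $D_1$ is the $L^2$ distance between support functions, $D_1\le\mathbf d_2\le d_\infty$, and $D_\theta^2/D_1^2$ lies between $1$ and $\theta$. Since $h_K\ge\langle z,\cdot\rangle$ for $z\in K$, the positive part of $h_K$ satisfies
$$\max_{z\in K}|z|\le\sqrt{2p}\,\|h_K^+\|_2. \tag{1}$$
In particular, $\mathbf d_2$ and $D_\theta$ have the same bounded sets. Continuity will always refer to $\mathbf d_2$.

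**Definition 2** A **shape class** is a family $\mathcal C\subset\mathcal K$ which is closed under sums and products by real scalars, and contains all points and some set with nonempty interior. The fuzzy vectors whose levels and support lie in $\mathcal C$ form the space $\mathcal F(\mathcal C)$. The class is **Cartesian** if, in one fixed linear coordinate system, all its members are products of intervals.

For $p=1$ every shape class is Cartesian. For $p\ge2$, non-Cartesian examples are $\mathcal K$ itself, the polytopes and the Euclidean balls. So is the class generated by the coordinate boxes and a single oblique segment.

### 2.2 Estimators and recalibrations

An **estimator** is any mapping $T:\mathcal F(\mathcal C)^n\to\mathcal F$. Operations act on a sample $X=(X_1,\dots,X_n)$ entry by entry, and $\operatorname{diam}X$ is the diameter of $\bigcup_i[X_i]_0$. A sample $x\in(\mathbb R^p)^n$ is called **precise**. The following conditions will be considered.

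- **(C.1)** $T(X+U)=T(X)+U$ for every sample $X$ and every $U\in\mathcal F(\mathcal C)$.
- **(C.2)** There is a set $G$ of precise samples, with Lebesgue null complement, such that $T$ is continuous at $x+L$ for all $x\in G$ and $L\in\mathcal C$.

Condition C.1 is translation equivariance as in Sinova et al. (2021). Condition C.2 allows for the jumps of trimmed means at ties.

The finite sample breakdown point of $T$ at $X$ (Donoho and Huber, 1983) is the smallest fraction of entries of $X$ whose replacement by elements of $\mathcal F(\mathcal C)$ can make the estimate unbounded in $\mathbf d_2$. We say that $T$ **resists $k$ outliers** if the precise samples at which its breakdown point exceeds $k/n$ do not form a null set. This is much weaker than robustness at every sample.

**Definition 3** A **recalibration** is an increasing homeomorphism $\varphi$ of $[0,1]$, acting by $\varphi U=\varphi\circ U$. For a metric $D$, the **calibration sensitivity** $\eta_D(T)$ is the least constant $\eta\ge0$ such that
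$$D\big(T(\varphi X),\varphi T(X)\big)\le\eta\operatorname{diam}X \tag{2}$$
for all samples and recalibrations, and is infinite if there is none. The constant $\eta_D^\circ(T)\le\eta_D(T)$ is defined likewise, using only the iterates $\sigma^j$, $j\in\mathbb Z$, of $\sigma(t)=t^2$.

Since $[\varphi U]_\alpha=[U]_{\varphi^{-1}(\alpha)}$, a recalibration merely relabels the levels, and it fixes the core $[U]_1$ and the support. The mappings $\sigma$ and $\sigma^{-1}$ are the hedges 'very' and 'more or less' (see Zadeh, 1972).

## 3 Robustness versus calibration

Two estimators will provide the upper bounds. On a Cartesian class, the **coordinatewise median** takes, in each coordinate and at each level, the median of the left endpoints and the median of the right endpoints. On any class, the **trimmed mean** $T_k$ is the mean of the $n-k$ observations with least $D_\theta$-variance (Cuesta-Albertos and Fraiman, 2006; Sinova et al., 2021). Ties are broken by a fixed ordering of the subsets of indices.

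The main result is the following.

**Theorem 1** *Let $\mathcal C$ be a shape class and $1\le k<n/2$.*

*(a) If $\mathcal C$ is Cartesian, the coordinatewise median satisfies C.1 and C.2, resists $k$ outliers and has zero calibration sensitivity.*

*(b) If $\mathcal C$ is not Cartesian, there is $c>0$, depending only on $\mathcal C$, such that every estimator which satisfies C.1 and C.2 and resists $k$ outliers has*
$$\eta^\circ_{\mathbf d_2}(T)\ge c\,\frac kn.$$
*If moreover $\mathcal C$ contains all polytopes, one can take $c=1/14$, and also $\eta^\circ_{D_\theta}(T)\ge c'k/n$ with $c'>0$ depending only on $p$ and $\theta$.*

*(c) On every shape class, $T_k$ satisfies C.1 and C.2, resists $k$ outliers, and has*
$$\eta_{\mathbf d_2}(T_k)\le\frac k{n-k},\qquad \eta_{D_\theta}(T_k)\le\max(1,\sqrt\theta)\,\frac k{n-k}.$$

For unrestricted fuzzy vectors in any dimension $p\ge2$, the optimal $\mathbf d_2$-sensitivity therefore lies between $k/(14n)$ and $2k/n$. For a fixed breakdown point, it does not vanish as the sample size grows.

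An estimator which commutes with $\sigma$ commutes with all its iterates. Hence a single hedge suffices to destroy robustness.

**Corollary 1** *Let $\mathcal C$ be non-Cartesian and $n\ge3$. If $T$ satisfies C.1, C.2 and $T(\sigma X)=\sigma T(X)$ for all $X$, then its breakdown point is $1/n$ at almost every precise sample.*

*Remark 1* Both conditions are needed in Theorem 1(b). If C.1 is required only for translations by points, the coordinatewise median of the bounding boxes of the levels is a counterexample. If C.2 is dropped, the mean of the $n-k$ observations with least $d_\infty$-diameter is a counterexample. The proof uses C.2 only along sequences in which a single membership degree tends to $0$ or to $1$. So an estimator which escapes the bound in this way must jump under arbitrarily small changes of membership.

*Remark 2* Suppose that the support functions of $\mathcal C$ span a finite-dimensional space, as happens for balls. Then $D_\theta$ and $\mathbf d_2$ are comparable on $\mathcal F(\mathcal C)$. Hence the lower bound of order $k/n$ holds in $D_\theta$ as well, for estimators with values in $\mathcal F(\mathcal C)$.

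The next result shows exactly how far the first route of the Introduction can go. It requires no continuity. Call $T$ **level-wise** if $[T(X)]_\alpha=\tau_\alpha([X]_\alpha)$ for some mappings $\tau_\alpha:\mathcal C^n\to\mathcal K$, $\alpha\in(0,1]$.

**Theorem 2** *Let $\mathcal C$ be a shape class and $n\ge3$. A level-wise estimator which satisfies C.1 and has breakdown point greater than $1/n$ at some sample exists if and only if $\mathcal C$ is Cartesian.*

## 4 Calibration-free estimators

### 4.1 Classification

An estimator will be called **calibration-free** if it commutes with all recalibrations. Let $\Sigma_n$ denote the simplex of probability vectors in $\mathbb R^n$.

**Theorem 3** *Let $\mathcal C$ be a shape class, and consider the continuous calibration-free estimators which satisfy C.1.*

*(a) There is a decomposition $\mathbb R^p=E_1\oplus\dots\oplus E_q$, depending only on $\mathcal C$, whose projections satisfy $K=\sum_lP_lK$ for all $K\in\mathcal C$, with the following property. Those estimators which send precise samples to points are exactly the ones given by*
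$$[T(X)]_\alpha=\sum_{l=1}^q\tau_l\big(P_l[X]_\alpha\big),$$
*where*

- *if $\dim E_l\ge2$, then $\tau_l(K_1,\dots,K_n)=z_l+\sum_i\lambda_{li}K_i$ for fixed $z_l\in E_l$ and $\lambda_l\in\Sigma_n$;*
- *if $E_l$ is a line, identified with $\mathbb R$, then $\tau_l([a_1,b_1],\dots,[a_n,b_n])=[F_l(a),F_l(b)]$ for a nondecreasing translation equivariant $F_l:\mathbb R^n\to\mathbb R$.*

*(b) If $p\ge2$ and $\mathcal C$ contains the Euclidean balls, then, with no condition on precise samples, the estimators are exactly the ones given by*
$$[T(X)]_\alpha=\bigcup_{(z,\lambda)\in M}\Big(z+\sum_{i=1}^n\lambda_i[X_i]_\alpha\Big)$$
*for a nonempty compact convex set $M\subset\mathbb R^p\times\Sigma_n$.*

*Remark 3* By (a), nonlinear procedures survive only on the one-dimensional Cartesian factors of the data. The operations in (b) are, up to the shifts $z$, $M$-combinations in the sense of Gardner et al. (2013), and they are akin to the sublinear expectations of Molchanov and Mühlemann (2021). Here their convex structure is a conclusion. Each of them contains a translate of a weighted mean.

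### 4.2 Stability of the Aumann-type mean

Let $\overline X=\frac1n\sum_iX_i$, and let $\Delta(T)$ be the least constant such that $d_\infty(T(X),\overline X)\le\Delta(T)\operatorname{diam}X$ for all $X$.

**Theorem 4** *Let $p\ge2$ and $\mathcal C=\mathcal K$. Let $T$ be a continuous, permutation invariant estimator which satisfies C.1, sends precise samples to points and has $T(0,\dots,0)=0$. Then*
$$\tfrac12\,\eta_{\mathbf d_2}(T)\le\Delta(T)\le81\,\eta_{\mathbf d_2}(T).$$

*Remark 4* The constants depend on neither $n$ nor $p$. The largest correction which such an estimator makes to the mean is thus comparable to the largest change caused by relabelling the membership scale, both relative to the diameter of the sample.

## 5 Illustrative example

Let $B$ be the unit disc, and consider three circular cones with levels $[X_i]_\alpha=c_i(\alpha)+4(1-\alpha)B$, where
$$c_1(\alpha)=(0,0),\qquad c_2(\alpha)=(3-3\alpha,0),\qquad c_3(\alpha)=(0,2\alpha).$$
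For every $\theta$, the quantity $\delta_{ij}=2D_\theta(X_i,X_j)^2$ equals $\int_0^1|c_i-c_j|^2d\alpha$. Squaring the membership degrees replaces $d\alpha$ by $2\alpha\,d\alpha$. The trimmed mean $T_1$ averages the closest pair, with the results in Table 1.

**Table 1** The trimmed mean under two calibrations.

| Sample | $\delta_{12}$ | $\delta_{13}$ | $\delta_{23}$ | Trimmed observation | Core of $T_1$ | Centre of its support |
|---|---|---|---|---|---|---|
| $X$ | 3 | 4/3 | 13/3 | second | $(0,1)$ | $(0,0)$ |
| $\sigma X$ | 3/2 | 2 | 7/2 | third | $(0,0)$ | $(3/2,0)$ |

The cores and supports of the data are the same in both rows, but those of the estimate are not.

If $B$ is replaced by the square $[-1,1]^2$, the table does not change. For squares, however, the defect can be repaired: the coordinatewise median is calibration-free, and here it returns the first observation. For discs, Theorem 1 shows that every robust estimator satisfying C.1 and C.2 has a defect of this kind at some sample.

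## 6 Concluding Remarks

Under translation equivariance and a weak continuity condition, robustness is compatible with freedom from calibration exactly for Cartesian shape classes. Elsewhere the trimmed mean has the smallest possible order of sensitivity. In a robust analysis of such data, the calibration should therefore be regarded as part of the model.

The bounds concern the worst case, and they do not say that the effect is large at a typical sample. They also use the fact that $\mathcal F(\mathcal C)$ allows arbitrary nested levels, so they do not cover models restricted to concentric levels. Those models, the optimal constants, and the size of the effect under a given distribution are left for future research.

## SUPPLEMENTARY MATERIAL

Fix $L_1\in\mathcal C$ containing the unit ball. For a sample of sets $K\in\mathcal C^n$, put
$$f(K,u)=\int_0^1s_{T(K)}(\alpha,u)\,d\alpha.$$
This is a support function in $u$, and C.1 gives $f(K+L,\cdot)=f(K,\cdot)+h_L$ for $L\in\mathcal C$. We write $z1_A$ for the precise sample with entries $z$ on $A\subset\{1,\dots,n\}$ and $0$ elsewhere.

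For the lower bounds it suffices to treat two cases.

- **Case I:** $\mathcal C$ is not Cartesian, $D=\mathbf d_2$, and $\|\cdot\|$ is the supremum norm on the sphere.
- **Case II:** $p\ge2$, $\mathcal C$ contains all polytopes, $D=D_1$, and $\|\cdot\|=\|\cdot\|_2$.

Lemmas 1–3 hold for every shape class and either pair $(D,\|\cdot\|)$.

### S.1 Auxiliary results

The first lemma turns insensitivity to calibration into approximate monotonicity.

**Lemma 1** *Let $\eta=\eta_D^\circ(T)<\infty$. If $T$ is continuous at $K,K'\in\mathcal C^n$ and $K_i\subset K_i'$ for all $i$, then*
$$\big\|\big(f(K,\cdot)-f(K',\cdot)\big)^+\big\|\le2\eta\operatorname{diam}K'. \tag{3}$$

*Proof* For every $U\in\mathcal F$ we have $[\sigma^jU]_\alpha=[U]_{\alpha^{2^{-j}}}$. By bounded convergence, $\sigma^jU\to[U]_1$ as $j\to\infty$ and $\sigma^jU\to[U]_0$ as $j\to-\infty$.

Let $X_i$ equal $1$ on $K_i$, $1/2$ on $K_i'\setminus K_i$, and $0$ elsewhere. Put $P=[T(X)]_1$ and $P'=[T(X)]_0$. Taking both limits in (2) gives
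$$D(T(K),P)\le\eta\operatorname{diam}K',\qquad D(T(K'),P')\le\eta\operatorname{diam}K'.$$
By Jensen's inequality, $\|f(K,\cdot)-h_P\|\le D(T(K),P)$, and likewise for $K'$ and $P'$. Since $h_P\le h_{P'}$, (3) follows. ∎

Under C.1 and C.2, apply (3) to $x$ and $y+L$. For $x,y\in G$ and $L\in\mathcal C$ we obtain
$$x_i-y_i\in L\ \text{ for all } i\quad\Longrightarrow\quad\big\|\big(f(x,\cdot)-f(y,\cdot)-h_L\big)^+\big\|\le2\eta\operatorname{diam}(y+L). \tag{4}$$

The second lemma rescales the problem so that $k$ outliers have no effect at all.

**Lemma 2** *Suppose that $T$ resists $k$ outliers and that (4) holds, with some finite $\eta$, on a set $G$ with null complement. Then there are support functions $g(x,\cdot)$, $x\in(\mathbb R^p)^n$, such that*

1. *$g$ satisfies (4) for all $x$ and $y$;*
2. *$g(x,\cdot)=0$ if $x$ has at most $k$ nonzero entries;*
3. *$g(x,u)\le C_T|u|\max_i|x_i|$ for some finite $C_T$;*
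4. *$g((z,\dots,z),u)\ge\langle z,u\rangle$ for all $z,u$.*

*Proof* By Fubini's theorem, almost every precise sample $x^0$ has the following property: for each set $A$ of $k$ indices, almost every replacement by points of the entries in $A$ gives an element of $G$. Choose such an $x^0$ at which the breakdown point exceeds $k/n$, and let $C_0=1+\max_i|x_i^0|$.

For each $x$ choose $\pi x\in G$ with $|(\pi x)_i-x_i|\le C_0$ for all $i$. If $x$ has at most $k$ nonzero entries, we can and do take $\pi x$ to differ from $x^0$ in at most $k$ entries. The functions $f(\pi x,\cdot)$ are then uniformly bounded on the sphere for all such $x$.

If $x_i-y_i\in L$ for all $i$, apply (4) to $\pi x$, $\pi y$ and $L+2C_0L_1$. This gives
$$\big\|\big(f(\pi x,\cdot)-f(\pi y,\cdot)-h_L\big)^+\big\|\le2\eta\operatorname{diam}(y+L)+C_1,$$
with $C_1$ independent of $x,y,L$. Take $y=0$ and $L=\max_i|x_i|\,L_1$. By (1), $f(\pi x,\cdot)$ is the support function of a subset of the centred ball of radius $C_T(1+\max_i|x_i|)$.

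For fixed $x$, the functions $R^{-1}f(\pi(Rx),\cdot)$, $R\in\mathbb N$, are therefore bounded and equi-Lipschitz on the sphere. They converge uniformly along a fixed free ultrafilter. Their limit $g(x,\cdot)$ satisfies properties 1–3. Property 4 follows from property 1 with $x=0$, $y=(z,\dots,z)$ and $L=\{-z\}$, since then $\operatorname{diam}(y+L)=0$. ∎

Let $\mathcal N$ be the set of $w\ne0$ for which some $L_w\in\mathcal C$ satisfies $h_{L_w}(w)=0$ and contains the unit ball centred at $-w/|w|$. Since $-\mathcal C=\mathcal C$, the set $\mathcal N$ is closed under multiplication by nonzero scalars. The next lemma is a variant of the classical description of a convex body by its regular supporting halfspaces (see Schneider, 2014).

**Lemma 3** *(a) Every $K\in\mathcal C$ equals $\{z:\langle z,w\rangle\le h_K(w)\text{ for all }w\in\mathcal N\}$. In particular, $\mathcal N$ spans $\mathbb R^p$.*

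*(b) If $w\in\mathcal N$ and $\langle v,w\rangle\le-\delta<0$, then $0,v\in sL_w$ for all $s\ge|v|^2|w|/(2\delta)$.*

*Proof* (a) Suppose first that the interior of $K$ contains a closed ball $B_0$ of positive radius, and let $z\notin K$. The largest $t\in[0,1]$ for which $B_t=(1-t)B_0+tz$ lies in $K$ belongs to $(0,1)$. That ball touches the boundary of $K$. An outer normal $w$ at a contact point belongs to $\mathcal N$, as is seen by translating and dilating $K$. Moreover,
$$h_K(w)=(1-t)h_{B_0}(w)+t\langle z,w\rangle\quad\text{and}\quad h_{B_0}(w)<h_K(w),$$
so $\langle z,w\rangle>h_K(w)$. For general $K$, apply this to $K+\varepsilon L_1$ and let $\varepsilon\downarrow0$.

(b) Both points lie in the ball of radius $s$ centred at $-sw/|w|$. ∎

### S.2 The lower bound

**Proposition 1** *Under the hypotheses of Lemma 2, in Cases I and II, we have $\eta\ge ck/n$. The constant $c>0$ depends only on $\mathcal C$ in Case I and only on $p$ in Case II. In Case I, if $\mathcal C$ contains all polytopes, one can take $c=1/14$.*

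*Proof* The idea is to split a group of outliers into $m$ smaller groups, and to move them so that each group is visible in only one of $m$ directions. Below, $C$ denotes constants which depend only on $\mathcal C$ in Case I and only on $p$ in Case II.

*Step 1: the directions.* In Case I, Lemma 3(a) shows that $\mathcal N$ contains a basis. It also contains a vector with at least two nonzero coordinates in that basis, since otherwise $\mathcal C$ would be Cartesian. After rescaling, we get $u_0,\dots,u_m\in\mathcal N$ with $m\ge2$ and $u_0+\dots+u_m=0$, any $m$ of them being linearly independent. Put $W=\{\pm u_0,\dots,\pm u_m\}$. In Case II, let $W$ be the unit sphere and $m=2$.

In both cases $|z|_W=\max_{w\in W}\langle z,w\rangle$ is a norm on $V=\operatorname{span}W$. Every $w\in W$ has the following two properties.

- It is a sum $w_1+\dots+w_m$ of elements of $W$, and there are $z_1,\dots,z_m\in V$ with $|z_a|_W\le2$, $\langle z_a,w_a\rangle=1$ and $\langle z_a,w_b\rangle=0$ for $b\neq a$.
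- There is $e_w\in V$ with $\langle e_w,w\rangle=|e_w|_W=1$.

Indeed, in Case I we use the relation among the $u_a$. The dual basis in $V$ has $|z_a|_W=\langle z_a,w\rangle=1$, so we may take $e_w=z_1$. In Case II we use two unit vectors at angle $2\pi/3$, for which $|z_a|=2/\sqrt3$, and take $e_w=w$.

Let $\mu_j$ be the least nonnegative constant such that
$$g(x,w)\le\mu_j\max_i|x_i|_W$$
for all $w\in W$ and all $x\in V^n$ with at most $m^jk$ nonzero entries. By Lemma 2, each $\mu_j$ is finite, $\mu_0=0$, and $\mu_j\ge1$ when $m^jk\ge n$.

*Step 2: a comparison.* Let $w\in W$, $\rho>0$ and $0<\delta\le1$. Suppose that $x,y\in V^n$ each have at most $m^jk$ nonzero entries, all of $W$-norm at most $6\rho$. Suppose also that, for each $i$, either $x_i=y_i$ or $\langle x_i-y_i,w\rangle\le-\delta\rho$. We claim that
$$g(x,w)\le g(y,w)+\rho\,\big(\delta\mu_j+C\eta\delta^{-p}\big). \tag{5}$$

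In Case I, Lemma 3(b) puts every $x_i-y_i$ in $L=sL_w$ with $s=C\rho/\delta$. As $W$ is finite, $\operatorname{diam}(y+L)\le C\rho/\delta$. Since $h_L(w)=0$, (4) for $g$ gives (5).

In Case II, take $L=\operatorname{conv}\{x_i-y_i:1\le i\le n\}$, so that $\operatorname{diam}(y+L)\le36\rho$. We have $h_L\le0$ on the spherical cap $|u-w|\le\delta/12$, whose measure is at least $\delta^{p-1}/C$. By (4), some $u$ in the cap satisfies
$$g(x,u)\le g(y,u)+C\eta\rho\,\delta^{-(p-1)/2}.$$
Both $g(x,\cdot)$ and $g(y,\cdot)$ are support functions of subsets of the centred ball of radius $6\rho\mu_j$, so they are Lipschitz with that constant. Replacing $u$ by $w$ costs at most $\delta\rho\mu_j$ in total, and (5) follows.

*Step 3: the recursion.* Let $j\ge1$, $0<\varepsilon<1$ and $\delta=\varepsilon/(m+1)$. Take $w\in W$, and $x\in V^n$ with at most $m^jk$ nonzero entries and $\rho=\max_i|x_i|_W>0$. Split the set $A$ of indices of the nonzero entries into $A_1,\dots,A_m$, each of size at most $m^{j-1}k$. Define
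$$y=\rho\sum_{a=1}^m\Big((1+\varepsilon)z_a-\delta\sum_{b=1}^mz_b\Big)1_{A_a},\qquad y^a=(1+\varepsilon)\rho\,e_{w_a}1_{A_a}.$$
All entries have $W$-norm at most $6\rho$ and vanish outside $A$. For every $i\in A$ and every $a$,
$$\langle y_i,w\rangle=(1+\delta)\rho\ge\langle x_i,w\rangle+\delta\rho,\qquad\langle y_i-y_i^a,w_a\rangle=-\delta\rho.$$

Apply (5) to $(x,y,w)$. Then use the subadditivity $g(y,w)\le\sum_ag(y,w_a)$, and apply (5) to each $(y,y^a,w_a)$. Since $g(y^a,w_a)\le(1+\varepsilon)\rho\mu_{j-1}$, we get
$$g(x,w)\le\rho\,\big(m(1+\varepsilon)\mu_{j-1}+\varepsilon\mu_j+C\eta\varepsilon^{-p}\big).$$
Taking the supremum over $x$ and $w$,
$$(1-\varepsilon)\mu_j\le m(1+\varepsilon)\mu_{j-1}+C\eta\varepsilon^{-p}. \tag{6}$$

*Step 4: summation.* Use (6) with $\varepsilon_j=(j+1)^{-2}$, divide by $m^j$ and iterate from $\mu_0=0$. For every $J$,
$$m^{-J}\mu_J\le C\eta\,\prod_{j\ge1}\frac{1+\varepsilon_j}{1-\varepsilon_j}\;\sum_{j\ge1}2^{-j}(j+1)^{2p}.$$
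Both the product and the series converge. For the least $J$ with $m^Jk\ge n$, we have $\mu_J\ge1$ and $m^J\le mn/k$. Hence $\eta\ge ck/n$.

*Step 5: the explicit constant.* Consider Case I with all polytopes available. Fix a planar regular hexagon centred at $0$, with inradius $1$ and side $\ell=2/\sqrt3$. Let $\nu(r)$ be the maximum of $g(z1_A,w)$ over all $A$ with at most $r$ elements, all vertices $z$, and the outer unit normals $w$ of the two sides through $z$.

Let $[z_1,z_2]$ be a side with normal $w$, and let $w_a$ be the normal of the other side through $z_a$. Then $w=w_1+w_2$, $z_2\perp w_1$ and $z_1\perp w_2$. For a partition $A=A_1\cup A_2$, put $y=z_11_{A_1}+z_21_{A_2}$. Apply (4) with the segments $[0,z_1-z_2]$, $[0,z_2]$ and $[0,z_1]$. Each diameter involved is at most $2\ell$, so
$$g(z_11_A,w)\le g(y,w_1)+g(y,w_2)+4\ell\eta\le g(z_11_{A_1},w_1)+g(z_21_{A_2},w_2)+12\ell\eta.$$
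Thus $\nu(r+r')\le\nu(r)+\nu(r')+14\eta$. Since $\nu(k)=0$ and $\nu(n)\ge1$, it follows that $1\le14\eta(\lceil n/k\rceil-1)\le14\eta n/k$. ∎

### S.3 Proof of Theorem 1

(a) The real median is nondecreasing, translation equivariant and Lipschitz. Hence the coordinatewise median is a fuzzy vector, satisfies C.1 and is continuous. It uses the same rule at all levels, so it commutes with recalibrations. If $k<n/2$ observations are replaced, each median stays within the range of the untouched values.

(b) We may assume that $\eta^\circ_D(T)$ is finite. Then (4) holds with $\eta=\eta_D^\circ(T)$, and Proposition 1 applies. The bound for $D_\theta$ follows from that for $D_1$.

(c) The variances of the subsamples are continuous and translation invariant, and in particular C.1 holds. At $x+L$ they are pairwise different polynomials in $x$, because $n-k\ge2$, and they do not depend on $L$. For almost every $x$ the minimizing subset is therefore unique. It is then constant near $x+L$, which gives C.2.

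If $k$ observations are replaced, the selected subsample has variance at most that of the untouched ones. It also contains an untouched observation, since $n-k>k$. So its mean stays bounded.

Finally, $T_k(\varphi X)$ and $\varphi T_k(X)$ are the means of $\varphi X$ over two sets of $n-k$ indices. Each set has at most $k$ indices outside the other. Pairing these indices shows that the two support functions differ by at most $\frac k{n-k}\operatorname{diam}X$ on the sphere, at every level. Both bounds follow. ∎

### S.4 Proof of Theorem 2

The coordinatewise median settles the Cartesian case. Conversely, let $T$ be level-wise and satisfy C.1. Take $K,K'\in\mathcal C^n$ with $K_i\subset K_i'$, and $0<\alpha<\beta\le1$. The sample with membership $1$ on $K_i$ and $\alpha$ on $K_i'\setminus K_i$ shows that
$$\tau_\beta(K)\subset\tau_\alpha(K')=[T(K')]_\alpha.$$
Letting $\alpha\uparrow\beta$ gives $\tau_\beta(K)\subset\tau_\beta(K')$. Also $\tau_\beta(K+L)=\tau_\beta(K)+L$ for $L\in\mathcal C$. Hence (4) holds for all $x,y$ with $\eta=0$.

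Any $K,K'\in\mathcal C^n$ satisfy $K_i\subset K_i'+dL_1$, where $d=\max_id_H(K_i,K_i')$. So the $\tau_\beta$ are uniformly Lipschitz, and
$$\mathbf d_2(T(X),T(Y))\le C\sum_i\mathbf d_2(X_i,Y_i).$$
Consequently the breakdown point is the same at all samples. If it exceeds $1/n$, then $T$ resists one outlier. For non-Cartesian $\mathcal C$ this contradicts Proposition 1. ∎

### S.5 Proof of Theorem 3

We first record an inequality valid for every continuous $T$ with finite sensitivity. Fix $\alpha\in(0,1]$. For $j\ge3$, choose a recalibration $\varphi_j$ whose inverse maps $[1/j,1-1/j]$ onto $[(1-2/j)\alpha,(1-1/j)\alpha]$. By left-continuity, $\varphi_jU\to[U]_\alpha$ for every $U\in\mathcal F$. Passing to the limit in (2),
$$\mathbf d_2\big(T([X]_\alpha),[T(X)]_\alpha\big)\le\eta_{\mathbf d_2}(T)\operatorname{diam}X. \tag{7}$$

Now let $T$ be continuous and calibration-free and satisfy C.1. By (7), $T$ sends samples of sets to sets, and $[T(X)]_\alpha=T([X]_\alpha)$. By Lemma 1, it is monotone on $\mathcal C^n$.

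Given $K\in\mathcal C^n$ and $u$, choose $x_i\in K_i$ with $\langle x_i,u\rangle=h_{K_i}(u)$, and put $L=\sum_i(K_i-x_i)\in\mathcal C$. Then $x_i\in K_i\subset x_i+L$ and $h_L(u)=0$, so
$$f(K,u)=f(x,u). \tag{8}$$
Together with monotonicity, this shows that $T(K)$ is the closed convex hull of the sets $T(x)$, $x\in K_1\times\dots\times K_n$.

Let $w\in\mathcal N$ and suppose that $\langle x_i-y_i,w\rangle\le0$ for all $i$. Apply Lemma 3(b) and (4) to $x-\varepsilon w$ and $y$, and let $\varepsilon\downarrow0$. This gives $f(x,w)\le f(y,w)$. Therefore
$$f(x,w)=\Phi\big(w,(\langle x_i,w\rangle)_{i\le n}\big),\qquad w\in\mathcal N, \tag{9}$$
where $\Phi(w,\cdot)$ is nondecreasing and translation equivariant, and hence Lipschitz.

(a) Choose a basis $b_1,\dots,b_p$ in $\mathcal N$. Join two indices when some $w\in\mathcal N$ has nonzero coordinates at both. Let $I_1,\dots,I_q$ be the connected components, and let $E_l$ be spanned by the vectors of the dual basis with indices in $I_l$. Each functional $\langle\cdot,w\rangle$, $w\in\mathcal N$, factors through a single $P_l$. By Lemma 3(a), $K=\sum_lP_lK$ for all $K\in\mathcal C$.

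Suppose that $T(x)$ is a point $t(x)$ for every precise $x$, and put $\Psi_w=\Phi(w,\cdot)-\Phi(w,0)$. Let $w=\sum_{j\in S}c_jb_j\in\mathcal N$, with at least two terms and all $c_j\ne0$. Since $f(x,\cdot)$ is linear, (9) yields the Pexider equation
$$\Psi_w\Big(\sum_{j\in S}c_ja^j\Big)=\sum_{j\in S}c_j\Psi_{b_j}(a^j)\qquad\text{for all }a^j\in\mathbb R^n.$$
Taking all but one $a^j$ equal to zero gives $\Psi_w(c_ja)=c_j\Psi_{b_j}(a)$. Substituting back shows that $\Psi_w$ is additive. It is thus linear, of the form $\langle\lambda,\cdot\rangle$ with $\lambda\in\Sigma_n$, and $\Psi_{b_j}=\Psi_w$ for $j\in S$.

By connectedness, $P_lt(x)=P_lt(0)+\sum_i\lambda_{li}P_lx_i$ whenever $\dim E_l\ge2$. If $I_l=\{j\}$, take $F_l=\Phi(b_j,\cdot)$. As each $K_i$ is the sum of its projections, the image of $K_1\times\dots\times K_n$ under $t$ is the compact convex set $\sum_l\tau_l(P_lK)$. It therefore equals $T(K)$.

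(b) Now $\mathcal N=\mathbb R^p\setminus\{0\}$. The function $\Phi(u,a)=f((a_iu/|u|^2)_i,u)$ is continuous and positively homogeneous. If $u,v$ are linearly independent, the numbers $\langle x_i,u\rangle$ and $\langle x_i,v\rangle$ can be prescribed freely, so
$$\Phi(u+v,a+b)\le\Phi(u,a)+\Phi(v,b).$$
Since $p\ge2$, this extends by continuity to all $u,v$ with $u,v,u+v\ne0$. Moreover, $\Phi(v,b)\le C|v|+\max_ib_i$.

It follows that $\Phi$ is Lipschitz and extends to a sublinear function on $\mathbb R^p\times\mathbb R^n$. This is the support function of a compact convex set $M$. The bound $\Phi(0,b)\le\max_ib_i$ gives $M\subset\mathbb R^p\times\Sigma_n$. By (8) and (9),
$$f(K,u)=\max_{(z,\lambda)\in M}\Big(\langle z,u\rangle+\sum_i\lambda_ih_{K_i}(u)\Big).$$
This is the support function of the union in the statement, which is compact and convex because $M$ and the $K_i$ are.

Conversely, each rule in (a) and (b) is monotone, Lipschitz and equivariant on $\mathcal C^n$, and is the same at all levels. So it defines a continuous calibration-free estimator satisfying C.1. ∎

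### S.6 Proof of Theorem 4

Write $\eta=\eta_{\mathbf d_2}(T)$. Recalibrations commute with the mean and preserve $d_\infty$ and diameters. The triangle inequality then gives $\eta\le2\Delta(T)$.

For the other bound, assume that $\eta<\infty$, and write $t(x)$ for the point $T(x)$. Suppose that $\langle x_i-y_i,w\rangle=0$ for all $i$. Applying (4) with $L=\operatorname{conv}\{x_i-y_i:1\le i\le n\}$ in the directions $\pm w$ gives
$$|\langle t(x)-t(y),w\rangle|\le2\eta|w|\big(\operatorname{diam}y+\operatorname{diam}(x-y)\big). \tag{10}$$

*Step 1: approximate additivity.* Fix $d>0$ and orthonormal vectors $u,v$. For $a\in Q=[0,d]^n$, with mean $\bar a$, put
$$F(a)=\langle t(au),u\rangle-\bar a,\qquad F'(a)=\langle t(av),v\rangle-\bar a,$$
where $au=(a_iu)_i$. By (10) in the directions $u$ and $v$,
$$\big|\langle t(au+bv),u+v\rangle-\bar a-\bar b-F(a)-F'(b)\big|\le8\eta d,\qquad a,b\in Q.$$
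Let $a,b,a',b'\in Q$ satisfy $a+b=a'+b'$. By (10),
$$|\langle t(au+bv)-t(a'u+b'v),u+v\rangle|\le2\eta\sqrt2\cdot3\sqrt2\,d=12\eta d.$$
Hence, with $\kappa=28\eta d$,
$$|F(a)+F'(b)-F(a')-F'(b')|\le\kappa.$$
Taking $b=a'=0$ and $b'=a$ gives $|F-F'|\le\kappa$. Adding the inequality to its version for $(b,a,b',a')$ shows that $H=F+F'$ satisfies
$$|H(a)+H(b)-H(a')-H(b')|\le2\kappa. \tag{11}$$

*Step 2: a bound independent of $n$.* What follows is an elementary symmetric case of the stability of nearly additive set functions (compare Kalton and Roberts, 1983). The function $H$ is continuous and permutation invariant, and it vanishes at $0$ and at $(d,\dots,d)$. Let $H_0$ and $H_1$ be the maxima of $|H|$ over the vertices of $Q$ and over $Q$, respectively.

For each set of indices $A$ there is $A'$ of the same size such that $A\cap A'$ is empty or $A\cup A'$ contains all indices. Apply (11) to
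$$d1_A+d1_{A'}=d1_{A\cup A'}+d1_{A\cap A'}.$$
This gives $2H_0\le H_0+2\kappa$.

Every $a\in Q$ satisfies $a+a=d1_A+b$ with $A=\{i:a_i\ge d/2\}$ and $b\in Q$. So $2H_1\le H_0+H_1+2\kappa$. Thus $H_1\le4\kappa$, and $|F|\le5\kappa/2=70\eta d$ on $Q$.

*Step 3: general samples.* Let $x$ be precise with $\operatorname{diam}x\le d$. Use (10) to compare it with $(\langle x_i,u\rangle u)_i$, which is a translate of some $au$ with $a\in Q$. We get
$$|\langle t(x)-\overline x,u\rangle|\le74\eta d.$$

Now let $\operatorname{diam}X\le d$, $\alpha\in(0,1]$ and $K=[X]_\alpha$. Choose $x_i\in K_i$ with $\langle x_i,u\rangle=h_{K_i}(u)$, so that $\langle\overline x,u\rangle=s_{\overline X}(\alpha,u)$. For $L=\operatorname{conv}\bigcup_i(K_i-x_i)$ we have $x_i\in K_i\subset x_i+L$, $h_L(u)=0$ and $\operatorname{diam}(x+L)\le3d$. Therefore (3) and (7) give
$$|f(K,u)-\langle t(x),u\rangle|\le6\eta d,\qquad|s_{T(X)}(\alpha,u)-f(K,u)|\le\eta d.$$
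Adding up, $|s_{T(X)}(\alpha,u)-s_{\overline X}(\alpha,u)|\le81\eta d$. The unit vector $u$, the level $\alpha$ and the positive number $d\ge\operatorname{diam}X$ were arbitrary, so $\Delta(T)\le81\eta$. ∎
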